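# Stabilizing a system with a correlated Gaussian gain: a fixed rate requires a bounded spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The system $X_{n+1}=A_nX_n+W_n-U_n$ is to be stabilized in second moment through a noiseless channel with a finite alphabet. Kostina, Peres, Ranade and Sellke proved that some fixed rate suffices for i.i.d. gains of variance below one, assuming $4+\epsilon$ moments. We determine how far independence can be relaxed when the gains form a stationary Gaussian sequence and the additive noise is white, Gaussian and independent of them.

A fixed rate suffices if and only if the gains have one-step prediction error below one and a bounded spectral density. The first condition alone is enough for variable-length codes. If the second fails, every positive moment of the state grows superexponentially at every fixed rate, however small the variance of the gains. We find the optimal rate up to an additive constant that depends only on the prediction error, and we find how fast the rate must grow with time when the spectrum is unbounded. For perfectly predictable gains with bounded spectral density, we identify the minimum alphabet size exactly, apart from a boundary case.

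## 1. Introduction

Consider the scalar system
$$X_{n+1}=A_nX_n+W_n-U_n,\qquad X_0=0. \tag{1}$$
An encoder observes the state and sends one of $M$ symbols per step to a controller, which chooses $U_n$. Neither observes the gains $A_n$. Let $M^*$ be the least $M$ for which some strategy achieves $\limsup_n\mathbb E[X_n^2]<\infty$, with $M^*=\infty$ if there is none.

For i.i.d. gains, stabilization without a rate limit is possible exactly when their variance is below one [1]. Kostina, Peres, Ranade and Sellke [2] showed that this condition also gives $M^*<\infty$, provided the gain and the noise have $4+\epsilon$ moments. So the variable-length codes of [3] can be replaced by fixed-length ones even when the gain is unbounded.

We show that this conclusion can fail for dependent gains, and we determine exactly when it fails in the Gaussian case. **Throughout, $(A_n)_{n\in\mathbb Z}$ is a stationary Gaussian sequence of known law, with mean $\mu$ and variance $v>0$, and the $W_n$ are i.i.d. $N(0,1)$ and independent of the gains.**

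Write $\operatorname{Cov}(A_0,A_k)=\int_{[-\pi,\pi)}e^{\mathrm ik\theta}\,dF(\theta)$. If $dF=f\,d\theta/2\pi$, let $S=\operatorname{ess\,sup}f$. If $F$ is not absolutely continuous, let $S=\infty$. The prediction error and the open-loop growth rate are
$$\sigma^2=\operatorname{Var}(A_0\mid A_j,\ j<0),\qquad \gamma=\limsup_{n\to\infty}\big(\mathbb E[A_1^2\cdots A_n^2]\big)^{1/2n}.$$
For i.i.d. gains, $\sigma^2=S=v$.

**Theorem 1.1.** *We have $M^*<\infty$ if and only if $\sigma<1$ and $S<\infty$. In that case $M^*\ge\gamma\ge\sqrt{S/e}$ and*
$$c\sqrt{1+\mu^2+S}\ \le\ M^*\ \le\ C_\sigma\sqrt{1+\mu^2+S},$$
*where $c>0$ is absolute and $C_\sigma$ depends only on $\sigma$. With variable-length codewords of uniformly bounded expected length, stabilization is possible if and only if $\sigma<1$.*

When $S=\infty$ the alphabet has to grow. Allow $M_n$ symbols at time $n$, and let $\Lambda_n$ be the largest eigenvalue of the covariance matrix of $(A_1,\dots,A_n)$. These eigenvalues increase to $S$.

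**Theorem 1.2.**

*(a) If $\sigma<1$, then any alphabet sizes $M_n\ge C_\sigma\sqrt{1+\mu^2+\Lambda_{n+1}}$ suffice for second-moment stability.*

*(b) For every strategy, every $\beta>0$ and every $n\ge1$,*
$$\big(\mathbb E|X_{n+1}|^\beta\big)^{1/\beta}\ \ge\ 2^{-1-1/\beta}\,\frac{(\beta\Lambda_n/100)^{n/2}}{M_0M_1\cdots M_n}.$$
*This holds even if both parties know all the gains in advance.*

Thus, for a fixed law with $\sigma<1$, the optimal average rate over the first $n$ steps is $\frac12\log_2\Lambda_n+O(1)$ bits.

For example, take $\mu=0$ and $\operatorname{Cov}(A_0,A_k)=v(1+|k|)^{-\alpha}$, with $0<\alpha<1$ and any $0<v<1$. Independent gains with the same marginal would need no control at all. Here, however, $\Lambda_n$ lies between the average and the largest row sum of the covariance matrix, so $\Lambda_n\asymp n^{1-\alpha}$. No fixed rate keeps any positive moment bounded, and the required rate is $\frac{1-\alpha}{2}\log_2n+O(1)$.

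The lower bound $\gamma$ is sharp for perfectly predictable gains, which include all band-limited ones.

**Theorem 1.3.** *If $\sigma=0$ and $S<\infty$, then every integer $M>\gamma$ suffices. Hence $M^*=\lfloor\gamma\rfloor+1$ unless $\gamma$ is an integer, in which case $M^*\in\{\gamma,\gamma+1\}$.*

**Corollary 1.4.** *Fix $\mu$ and $v$, and let $f=v/w$ on $[-\pi w,\pi w]$ and $f=0$ elsewhere. As $w\to0$,*
$$M^*\sim\sqrt{\frac{2v}{ew}}.$$

In this family, slower variation of the gain eventually makes the system more expensive to control.

### A. Strategy overview

The converse comes from resonance. A spectral peak of height $S$ lets the gains follow a sinusoid of amplitude about $\sqrt S$ for $n$ steps with probability $e^{-O(n)}$. On that event the system expands by about $S^{n/2}$, while the controller has only $M^n$ responses.

For achievability, the encoder predicts the next state and quantizes the prediction. Each message announces a change of scale and a quantization cell, and large changes of scale are given fewer cells. The resulting losses telescope along every trajectory, so their analysis needs no independence. A fixed offset in the control keeps the state away from zero, which lets the encoder keep learning the gains.

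### B. Related work

The closest work is [2], which treats i.i.d. gains with general marginals. Rate-limited control with bounded parameter uncertainty is studied in [4], [5], and finite-state Markov jump systems in [6]. For a known constant gain and unbounded additive noise, see [7], [8], [9]. The last of these also allows dependent Gaussian *additive* noise.

Without a rate limit, Meyn and Caines [10] stabilized a first-order system with a Gauss–Markov gain using the Kalman filter, when the innovation variance of the gain is below one. Our encoder uses the same filtering idea; see [11] for conditionally Gaussian filtering. Adapting the range of a quantizer is the zooming idea of [12], also used in [2], [7], [8], [9]. The counting step in our converse follows the elementary converse in [9]. We also use an argument from Gallagher's proof of the large sieve [13] and a Gaussian Hölder inequality [14].

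## 2. Setup

The symbol sent at time $n$ is a function of $X_0,\dots,X_n$, and $U_n$ is a function of the symbols sent up to and including time $n$. Let $\mathcal F_n$ be the $\sigma$-algebra generated by $X_0,\dots,X_n$. Write $\Pi_n=A_1\cdots A_n$ and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, and set $\operatorname{sgn}0=1$. Empty products equal one. The letter $C$ denotes constants that do not depend on time indices.

We use the standard facts
$$v=\Lambda_1\le\Lambda_n\uparrow S,\qquad \Lambda_{m+n}\le\Lambda_m+\Lambda_n. \tag{2}$$
The second holds because the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.

For a standard normal $\nu$, the function $h(x)=\exp\mathbb E\log|x+\nu|$ is continuous and positive, and $h(x)/|x|\to1$ as $|x|\to\infty$. So for an absolute $c_0>0$,
$$h(x)\ge c_0(1+|x|). \tag{3}$$

Finally, $\mathcal F_n$ is determined by $(A_j,W_j)_{j<n}$, so $\operatorname{Var}(A_n\mid\mathcal F_n)\ge\sigma^2$. Every strategy, with or without a rate limit, therefore satisfies
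$$\mathbb E[X_{n+1}^2]\ge\sigma^2\,\mathbb E[X_n^2]+1. \tag{4}$$
This shows that $\sigma<1$ is necessary.

## 3. Proof of the Converse

The lower bounds follow from two lemmas.

**Lemma 3.1.** *For every strategy and every $\beta>0$, even if the gains are known in advance,*
$$\|X_{n+1}\|_\beta\ge2^{-1-1/\beta}\,\frac{\|\Pi_n\|_\beta}{M_0\cdots M_n}.$$

**Lemma 3.2.** *For all $n\ge1$ and $\beta>0$ we have $\|\Pi_n\|_\beta\ge(\beta\Lambda_n/100)^{n/2}$. Moreover, $\gamma\ge\sqrt{S/e}$.*

Together they give Theorem 1.2(b) and $M^*\ge\gamma\ge\sqrt{S/e}$. Jensen's inequality and (3) give $\gamma\ge\exp\mathbb E\log|A_0|\ge c_0|\mu|$. With $M^*\ge1$ and (4), this proves all the lower bounds and necessity claims in Theorem 1.1.

*Proof of Lemma 3.1.* Condition on all the gains and on $W_1,\dots,W_n$. The sequence $(U_0,\dots,U_n)$ takes at most $N=M_0\cdots M_n$ values. Iterating (1) therefore gives
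$$|X_{n+1}|\ge|\Pi_n|\operatorname{dist}(W_0,\mathcal C),$$
where $\mathcal C$ is a set of at most $N$ points determined by the conditioning. The density of $W_0$ is at most $1/2$, so this distance exceeds $1/(2N)$ with probability at least $1/2$. ∎

*Proof of Lemma 3.2.* Let $Z$ be a real variable in the closed linear span of the $A_j-\mu$. Tilting the law by $\exp(Z-\frac12\operatorname{Var}Z)$ translates each $A_j$ by $\operatorname{Cov}(A_j,Z)$. Jensen's inequality under the tilted law gives
$$\log\mathbb E|\Pi_n|^\beta\ \ge\ \beta\sum_{j=1}^n\mathbb E\log|A_j+\operatorname{Cov}(A_j,Z)|-\tfrac12\operatorname{Var}Z. \tag{5}$$

Let $z$ be a complex unit vector in $L^2(F)$, and let $\zeta$ be its image under the isometry $e^{\mathrm ij\theta}\mapsto A_j-\mu$. Put
$$c_j=\mathbb E[(A_j-\mu)\bar\zeta\,]=\int e^{\mathrm ij\theta}\,\overline{z(\theta)}\,dF(\theta).$$
Apply (5) to $Z=\alpha\operatorname{Re}(e^{\mathrm i\phi}\bar\zeta)$, with $\alpha>0$, and average over $\phi\in[0,2\pi]$. The average of $\operatorname{Var}Z$ is $\alpha^2/2$. For real $x$ and $y>0$, Jensen's formula for the polynomial $\frac y2u^2+xu+\frac y2$ gives
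$$\frac1{2\pi}\int_0^{2\pi}\log|x+y\cos\phi|\,d\phi\ge\log\frac y2.$$
Hence $\log\mathbb E|\Pi_n|^\beta\ge\beta\sum_j\log(\alpha|c_j|/2)-\alpha^2/4$. Taking $\alpha^2=2\beta n$ yields
$$\|\Pi_n\|_\beta\ \ge\ \Big(\frac{\beta n}{2e}\Big)^{n/2}\prod_{j=1}^n|c_j|. \tag{6}$$
We make two choices of $z$.

*First choice.* Let $(u_j)$ be a unit eigenvector for $\Lambda_n$, and put $P(\theta)=\sum_{j=1}^nu_je^{\mathrm i(j-(n+1)/2)\theta}$. Divide $[-\pi,\pi)$ into $2n$ intervals $I$ of length $\pi/n$. As in [13],
$$\sum_I\sup_I|P|^2\le\frac n\pi\int|P|^2\,d\theta+2\int|PP'|\,d\theta\le2n+2\pi n\le9n.$$
Since $\Lambda_n=\int|P|^2\,dF$, some interval has $F(I)\ge\Lambda_n/(9n)$. Take $z=F(I)^{-1/2}e^{\mathrm i(n+1)\theta/2}\mathbf 1_I$. For $1\le j\le n$, the phase of the integrand defining $c_j$ stays within $\pi/4$ of its value at the midpoint of $I$. So $|c_j|^2\ge F(I)/2\ge\Lambda_n/(18n)$. The first claim follows from (6), because $36e<100$. It implies the second claim when $S=\infty$.

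*Second choice.* Suppose $S<\infty$, and let $\omega$ be a Lebesgue point of $f$ with $f(\omega)>0$. Let $\chi$ be real, smooth, compactly supported and equal to one on $[0,1]$. Set
$$z_n(\theta)=\sum_{k\in\mathbb Z}\chi(k/n)e^{\mathrm ik(\theta-\omega)}.$$
Two summations by parts give $|z_n(\theta)|\le Cn/(1+n^2|\theta-\omega|^2)$, with distance measured on the circle. The Lebesgue point property then gives $\int|z_n|\,|f-f(\omega)|\,d\theta\to0$. Consequently, uniformly in $1\le j\le n$,
$$\int e^{\mathrm ij\theta}\bar z_n\,dF=f(\omega)e^{\mathrm ij\omega}+o(1),\qquad \frac1n\int|z_n|^2\,dF\to f(\omega)\int\chi^2. \tag{7}$$
Normalize $z_n$ and use (6) with $\beta=2$. This gives $\gamma^2\ge f(\omega)/(e\int\chi^2)$. Now let $\int\chi^2\to1$ and $f(\omega)\to S$. ∎

## 4. Description of the Strategy

### A. The quantizer

We describe the quantizer in terms of epochs, which will be single steps or blocks of steps. Its parameters are $\epsilon\in(0,1]$, $\eta\in(0,1)$, $B\ge1$ and real numbers $N_n\ge1$.

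At epoch $n$ the encoder knows a state $x_n$ and a target $t_n$. Both parties know a scale $\Delta_n$, with $\Delta_0=B$. The encoder computes
$$\Delta_n^-=\max\{B,\epsilon\Delta_n\},\qquad V_n=\max\Big\{|x_n|,\ \Delta_n^-,\ \frac{|t_n|}{\epsilon N_n}\Big\},$$
$$J_n=\lceil\eta^{-1}\log_2N_n\rceil,\qquad j_n=\min\big\{J_n,\ \lfloor\log_2(V_n/\Delta_n^-)\rfloor\big\}.$$
Its message specifies $j_n$, and both parties set $\Delta_{n+1}=2^{j_n}\Delta_n^-$. The message also specifies an approximation $u_n$ to $t_n$, as follows.

**Case 1: $j_n<J_n$.** Then $V_n<2\Delta_{n+1}$, so $|t_n|<2\epsilon N_n\Delta_{n+1}$. Divide this range of $t_n$ into $\lceil2N_n2^{-\eta j_n}\rceil$ equal intervals, and let $u_n$ be the midpoint of the one containing $t_n$.

**Case 2: $j_n=J_n$.** Let $u_n=0$.

In Case 2 we have $|t_n|\le\epsilon N_nV_n$ and $N_n\le2^{\eta J_n}$. So in both cases
$$|t_n-u_n|\le\epsilon2^{\eta j_n}V_n,\qquad B\le\Delta_{n+1}\le V_n. \tag{8}$$
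For $j<J_n$ we have $N_n2^{-\eta j}>1$. The number of messages is therefore at most
$$1+\sum_{j\ge0}3N_n2^{-\eta j}\le7N_n/\eta. \tag{9}$$

### B. The control

Let $m_n=\mathbb E[A_n\mid\mathcal F_n]$, which the encoder can compute. For Theorem 1.2(a), run the quantizer at every step with $x_n=X_n$ and $t_n=m_nX_n$. The encoder also sends the sign of $t_n-u_n$, and the controller applies
$$U_n=u_n-b\operatorname{sgn}(t_n-u_n),$$
where $b\ge1$ is a constant chosen below. This uses at most $14N_n/\eta$ symbols and ensures that
$$|m_nX_n-U_n|\ge b. \tag{10}$$

## 5. Preparations for Analysis

### A. A bound along every trajectory

**Proposition 5.1.** *Suppose the quantizer is run with $x_0=0$, and write $x_{n+1}=t_n-u_n+d_n$. Define*
$$y_n=\max\{|x_n|,B\},\qquad G_n=\max\Big\{\epsilon,\frac{|t_n|}{N_ny_n}\Big\}+\frac{|d_n|}{y_n}.$$
*If for some $p\ge1$ and $\vartheta<1$*
$$\Big\|\prod_{i=k}^{n-1}\epsilon^{-\eta}G_i\Big\|_p\le C\vartheta^{n-k}\qquad(0\le k<n), \tag{11}$$
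*then $\sup_n\mathbb E|x_n|^{p(1-\eta)}<\infty$.*

*Proof.* Put $\bar y_n=\max\{y_n,\epsilon\Delta_n\}$. Then
$$\epsilon V_n+|d_n|=\max\{\epsilon\bar y_n,|t_n|/N_n\}+|d_n|\le G_n\bar y_n.$$
By (8), both $|x_{n+1}|$ and $\epsilon\Delta_{n+1}$ are at most $2^{\eta j_n}G_n\bar y_n$. Since $\Delta_{n+1}\ge\max\{B,2^{j_n}\epsilon\Delta_n\}$, the quantity $\Phi_n=\bar y_n\Delta_n^{-\eta}$ satisfies
$$\Phi_0=B^{1-\eta},\qquad \Phi_{n+1}\le\max\{B^{1-\eta},\ \epsilon^{-\eta}G_n\Phi_n\}.$$
Also $\Delta_n\le\bar y_n/\epsilon$, so $\Phi_n\ge\epsilon^\eta|x_n|^{1-\eta}$. Iterating gives
$$\epsilon^\eta|x_n|^{1-\eta}\le B^{1-\eta}\sum_{k=0}^n\ \prod_{i=k}^{n-1}\epsilon^{-\eta}G_i.$$
Take $L^p$ norms and sum the geometric series. ∎

### B. What the encoder learns

**Definition 1.** Given $L\in\mathbb N$ and $a>0$, a time $n$ is *informed* if $n\ge L$ and $|X_j|\ge a$ for $n-L\le j<n$.

**Proposition 5.2.** *Under any strategy, the gains are jointly Gaussian given $\mathcal F_n$, with variances at most $v$. Given $T\in\mathbb N$ and $\kappa>0$, the following holds for all sufficiently large $L$ and $a$, chosen independently of the strategy. At every informed time $n$,*
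$$\operatorname{Var}(A_{n+l}\mid\mathcal F_n)\le\operatorname{Var}(A_l\mid A_j,\ j<0)+\kappa\qquad(0\le l<T).$$

*Proof.* Given the gains, the density of $(X_1,\dots,X_n)$ is proportional to
$$\exp\Big(-\tfrac12\sum_{j=0}^{n-1}(X_{j+1}+U_j-A_jX_j)^2\Big),$$
and each $U_j$ is a function of the observed states. By Bayes' rule, the posterior is that of a Gaussian linear regression in which the observed $X_j$ are treated as constant coefficients. This proves the first assertion.

In that regression, the posterior variance is at most the mean squared error of any affine estimator. For each $l$, choose a predictor of $A_l$ from finitely many $A_j$, $j<0$, whose mean squared error is within $\kappa/2$ of optimal. Shift it by $n$ and apply it to the observations $A_j+W_j/X_j$. If $L$ is large and $n$ is informed, the noise adds at most $C/a^2$ to the error. ∎

It follows that
$$X_{n+1}=m_nX_n-U_n+s_n\nu_n,\qquad s_n^2=\operatorname{Var}(A_n\mid\mathcal F_n)X_n^2+1, \tag{12}$$
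where $\nu_n$ is standard normal, $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. In particular, the $\nu_n$ are i.i.d.

A normal density of any variance is at most $1/(2b)$ at distance $b/2$ or more from its mean. So whenever (10) holds,
$$\mathbb P(|X_{n+1}|<x\mid\mathcal F_n)\le x/b\qquad(0<x\le b/2). \tag{13}$$

### C. Three product estimates

Let $(\mathcal G_i)$ be a filtration, and let $E_i\in\mathcal G_{i+1}$ satisfy $\mathbb P(E_i\mid\mathcal G_i)\le\delta$. For $D\ge1$, successive conditioning gives
$$\mathbb E\,D^{\sum_{i=k}^{n-1}\mathbf 1_{E_i}}\le(1+D\delta)^{n-k}. \tag{14}$$

Let $\xi$ be a Gaussian vector, not necessarily centered, whose covariance matrix has norm at most $\Lambda$. For $0\le2\alpha\Lambda<1$,
$$\mathbb E\,e^{\alpha|\xi|^2}\le\exp\frac{\alpha\,\mathbb E|\xi|^2}{1-2\alpha\Lambda}. \tag{15}$$
This follows by diagonalizing the covariance and using $-\log(1-x)\le x/(1-x)$.

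Finally, [14, Theorem 1(i)] states that $\mathbb E\prod_j\psi_j(\xi_j)\le\prod_j\|\psi_j(\xi_j)\|_s$ for nonnegative measurable $\psi_j$, whenever the covariance matrix $\Sigma$ of the centered Gaussian vector $\xi$ satisfies $\Sigma\preceq s\operatorname{diag}\Sigma$. Hence, if $S<\infty$ and $\psi\ge0$,
$$\mathbb E\prod_{j=1}^n\psi(A_j)\le\|\psi(A_0)\|_{S/v}^{\,n}. \tag{16}$$

## 6. Analysis of the Algorithm

### A. Proofs of Theorems 1.2(a) and 1.1

Assume $\sigma<1$ and use the strategy of Section 4 with
$$\epsilon=\frac{1-\sigma}8,\qquad B=\frac b\epsilon,\qquad N_n=C_0K_n,\qquad K_n=\sqrt{1+\mu^2+\Lambda_{n+1}}.$$
By Proposition 5.2, we can fix $L$ and $a$ so that $\operatorname{Var}(A_n\mid\mathcal F_n)\le(\sigma+\epsilon)^2$ at informed times. Since $y_n\ge B\ge1/\epsilon$, we have $s_n/y_n\le\sigma+2\epsilon$ at informed times. At all times, $s_n/y_n\le1+\sqrt v$.

By (12), $d_n=\pm b+s_n\nu_n$. Comparing (1) with (12) gives $t_n=A_nX_n+W_n-s_n\nu_n$, so
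$$\frac{|t_n|}{y_n}\le H_n:=|A_n|+|W_n|+(1+\sqrt v)|\nu_n|.$$
Put $D=(1+\sqrt v)/\epsilon$. These bounds give $G_n\le G_n^{(1)}G_n^{(2)}G_n^{(3)}$, where
$$G_n^{(1)}=2\epsilon+(\sigma+2\epsilon)|\nu_n|,\qquad G_n^{(2)}=D^{\mathbf 1\{n\text{ is not informed}\}},\qquad G_n^{(3)}=\max\Big\{1,\frac{H_n}{\epsilon N_n}\Big\}.$$
The first factor contracts on average. The next two lemmas show that the others cost little.

**Lemma 6.1.** *For any $q\ge1$ and $\delta>0$, if $b$ is large enough, then every strategy satisfying (10) at all times has*
$$\Big\|\prod_{i=k}^{n-1}G_i^{(2)}\Big\|_q\le Ce^{\delta(n-k)}\qquad(0\le k<n).$$

**Lemma 6.2.** *For any $q\ge1$ and $\delta>0$, there is $C_0\ge1$, depending only on $q,\delta,\epsilon$, such that*
$$\Big\|\prod_{i=k}^{n-1}G_i^{(3)}\Big\|_q\le e^{\delta(n-k)}\qquad(0\le k<n).$$

*Proof of Theorem 1.2(a).* We have $\|G_0^{(1)}\|_2\le\sigma+4\epsilon<1$. Choose $r>2$ with $\|G_0^{(1)}\|_r<1$. Then choose $\eta$ so small that
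$$p:=\frac2{1-\eta}<r,\qquad \vartheta_0:=\epsilon^{-\eta}\|G_0^{(1)}\|_r<1.$$
Define $q$ by $1/p=1/r+2/q$, and choose $\delta>0$ with $\vartheta_0e^{2\delta}<1$. These constants depend only on $\sigma$, and hence so does $C_0$.

The $G_i^{(1)}$ are i.i.d. Hölder's inequality and the two lemmas therefore give (11) with $\vartheta=\vartheta_0e^{2\delta}$. Proposition 5.1 shows that $\mathbb E[X_n^2]$ is bounded. The strategy uses at most $C_\sigma K_n$ symbols at time $n$, where $C_\sigma=14C_0/\eta$. ∎

*Proof of Theorem 1.1.* The lower bounds were proved in Section 3. The upper bound on $M^*$ follows from Theorem 1.2(a), since $\Lambda_n\le S$.

For the variable-length claim, let the encoder send the integer $\lfloor m_nX_n\rfloor$, and set $U_n=\lfloor m_nX_n\rfloor-b$. Then $b\le m_nX_n-U_n\le2b$. So (10) holds, and (12) gives
$$y_{n+1}\le\max\{B,\ G_n^{(1)}G_n^{(2)}y_n\}.$$
Iterating, and applying Hölder's inequality and Lemma 6.1 as above, we find that $\|X_n\|_2$ is bounded. Hence so is $\mathbb E|m_nX_n|\le\|A_0\|_2\|X_n\|_2$. Any prefix code that gives the integer $k$ length $O(\log(2+|k|))$ then has bounded expected length. ∎

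### B. Proofs of Theorem 1.3 and Corollary 1.4

Assume $\sigma=0$, $S<\infty$ and $M>\gamma$. If $M=1$, zero control gives $\mathbb E[X_n^2]=\sum_{k=0}^{n-1}\mathbb E[\Pi_k^2]$, which is bounded. So assume $M\ge2$.

We will run the quantizer on long blocks, over which its constant overhead is negligible. We first need to know that $\gamma$ is stable under small changes in its definition.

**Lemma 6.3.** *If $S<\infty$ and $\gamma'>\gamma$, there are $\tau\in(0,1)$ and $r>2$ such that, for all $n$,*
$$\Big\|\prod_{j=1}^n(|A_j|+\tau)\Big\|_r\le C(\gamma')^n.$$

Fix $\gamma'\in(\gamma,M)$, with $\tau$ and $r$ as in the lemma. Fix $p\in(2,r)$ and define $q$ by $1/p=1/r+1/q$. For a block length $T\ge2$, set
$$\eta=\frac1T,\qquad N_i=N=\frac{M^{T-1}}{7T},\qquad \epsilon=\frac{\tau^T}N.$$
Note that $\epsilon^{-\eta}\le M/\tau$. Choose $T$ so large that
$$N\ge1,\qquad p(1-\eta)>2,\qquad \frac M\tau\cdot\frac{(\gamma')^T}N\le\frac14. \tag{17}$$

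Block $i$ consists of the times $iT,\dots,iT+T-1$. Let $Q_i$ be the product of its gains, and put $\hat A_j=\mathbb E[A_j\mid\mathcal F_{iT}]$ for $j$ in the block. Let $\hat Q_i$ be the product of these predictions, clipped to $[-\lambda^T,\lambda^T]$, where $\lambda\ge1$ is chosen below. Run the quantizer with $x_i=X_{iT}$ and $t_i=\hat Q_ix_i$.

By (9), its message fits into the first $T-1$ symbols of the block. The control is zero during those steps. At the last time $n$ of the block, the encoder sends the sign of $m_nX_n-u_i$, and the controller applies $U_n=u_i-b\operatorname{sgn}(m_nX_n-u_i)$. So (10) holds at that time.

In the notation of Proposition 5.1,
$$d_i=(Q_i-\hat Q_i)x_i+\tilde W_i\pm b,\qquad \tilde W_i=\sum_{j=iT}^{iT+T-1}W_j\prod_{l=j+1}^{iT+T-1}A_l.$$
Let $\tilde Q_i$ be the product of $|A_j|+\tau$ over the block. Since $\tilde Q_i/N\ge\max\{\epsilon,|Q_i|/N\}$,
$$G_i\le\frac{\tilde Q_i}N(1+\xi_i),\qquad \xi_i=\frac1\epsilon\Big(2|Q_i-\hat Q_i|+\frac{|\tilde W_i|+b}B\Big). \tag{18}$$

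**Lemma 6.4.** *For this block strategy, with $\sigma=0$ and $S<\infty$, the parameters $\lambda,b,B$ can be chosen so that*
$$\Big\|\prod_{i=k}^{n-1}(1+\xi_i)\Big\|_q\le C\,3^{n-k}\qquad(0\le k<n).$$

*Proof of Theorem 1.3.* Lemma 6.3 and (17) give
$$\Big\|\prod_{i=k}^{n-1}\epsilon^{-\eta}\tilde Q_i/N\Big\|_r\le C\,4^{-(n-k)}.$$
By (18), Lemma 6.4 and Hölder's inequality, (11) holds with $\vartheta=3/4$. So the states $X_{iT}$ have a uniformly bounded moment of order $p(1-\eta)>2$.

Every other state in block $i$ is an affine function of $X_{iT}$ whose coefficients have uniformly bounded moments of every order. Another application of Hölder's inequality bounds its second moment. The formula for $M^*$ now follows from $M^*\ge\gamma$. ∎

*Proof of Corollary 1.4.* Here $S=v/w\to\infty$, and $\sigma=0$ by the Kolmogorov–Szegő formula. By Theorem 1.3 it is enough to show that $\gamma^2\sim2S/e$.

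Take $\omega=0$ in (7). The corresponding variable $\zeta$ is real, and $\sqrt n\,c_j\to(S/\int\chi^2)^{1/2}$ uniformly in $1\le j\le n$. Apply (5) with $\beta=2$ and $Z=\sqrt{2n}\,\zeta$. Letting $n\to\infty$ and then $\int\chi^2\to1$ gives
$$\gamma\ge e^{-1/2}\sqrt v\;h\Big(\frac{\mu+\sqrt{2S}}{\sqrt v}\Big)=(1+o(1))\sqrt{2S/e}.$$
In the other direction, $x^2\le e^{\alpha x^2}/(e\alpha)$ and (15) give
$$\gamma^2\le\frac1{e\alpha}\exp\frac{\alpha(\mu^2+v)}{1-2\alpha S}.$$
Put $\alpha=(1-\delta)/(2S)$, let $S\to\infty$, and then let $\delta\to0$. ∎

### C. Proofs of Lemmas

*Proof of Lemma 6.1.* The number of times in $[k,n)$ that are not informed is at most
$$L+1+L\cdot\#\{j:\ k<j<n,\ |X_j|<a\}.$$
For $b\ge2a$, (13) and (14) bound the $q$th moment of the product by $D^{q(L+1)}(1+D^{qL}a/b)^{n-k}$. Take $b$ large. ∎

*Proof of Lemma 6.2.* We compare each $N_i$ with $N_{n-1}$. Write $K=K_{n-1}$. By (2), $K^2\le\frac{2n}{i+1}K_i^2$ for $i<n$. Fix $\rho\in(0,1/2]$ with $2\rho^2\le\delta/2$, and put $x=2\rho^2n$. Then
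$$G_i^{(3)}\le\max\Big\{1,\frac{H_i}{\epsilon\rho C_0K}\Big\}\cdot\max\Big\{1,\frac x{i+1}\Big\}^{1/2}. \tag{19}$$

The product of the second factors over $k\le i<n$ equals one unless $k+1<x\le n/2$. In that case it is at most
$$\big(x^{\lfloor x\rfloor}/\lfloor x\rfloor!\big)^{1/2}\le e^{\rho^2n}\le e^{\delta(n-k)/2}.$$

For the first factors, use $\max\{1,y\}\le e^{y^2}$. With $\alpha=3q/(\epsilon\rho C_0K)^2$, the $q$th moment of their product is at most
$$\mathbb E\exp\Big(\alpha\sum_{i=k}^{n-1}\big[A_i^2+W_i^2+(1+\sqrt v)^2\nu_i^2\big]\Big).$$
Each of the vectors $(A_i)$, $(W_i)$ and $((1+\sqrt v)\nu_i)$, indexed by $k\le i<n$, is Gaussian. Each has covariance norm and coordinate second moments at most $2K^2$. Separate them by Hölder's inequality and apply (15) with parameter $3\alpha$. Provided $12\alpha K^2\le1/2$, the expectation is at most $\exp(12\alpha K^2(n-k))$.

Now $12\alpha K^2=36q/(\epsilon\rho C_0)^2$. Choose $C_0$ so that this is at most $\min\{1/2,q\delta/2\}$. Together with (19), this proves the lemma. ∎

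*Proof of Lemma 6.3.* Let $(A_j')$ be an independent copy of $(A_j-\mu)$. For $0<\tau\le1/2$, write $x_\tau=\mu+\sqrt{1-\tau^2}\,(x-\mu)$, and define
$$g_\tau(x)=\exp\mathbb E\log|x_\tau+\tau A_0'|=\tau\sqrt v\;h\Big(\frac{x_\tau}{\tau\sqrt v}\Big).$$
The sequence $(A_j)_\tau+\tau A_j'$ has the same law as $(A_j)$. Jensen's inequality, conditionally on $(A_j)$, therefore gives
$$\mathbb E\prod_{j=1}^ng_\tau(A_j)^2\le\mathbb E[\Pi_n^2]. \tag{20}$$
We have $|x|\le2|x_\tau|+2|\mu|\tau^2$. So by (3), the ratio $R_\tau(x)=(|x|+\tau)/g_\tau(x)$ is bounded uniformly in $x$ and $\tau$. For $x\ne0$ it tends to one as $\tau\to0$.

For $\alpha\in(0,1)$, put $\psi(x)=R_\tau(x)^{2(1-\alpha)/\alpha}(|x|+\tau)^3$. Then
$$(|x|+\tau)^{2+\alpha}=g_\tau(x)^{2(1-\alpha)}\psi(x)^\alpha.$$
Hölder's inequality, (20) and (16) give
$$\mathbb E\prod_{j=1}^n(|A_j|+\tau)^{2+\alpha}\le\big(\mathbb E[\Pi_n^2]\big)^{1-\alpha}\,\|\psi(A_0)\|_{S/v}^{\alpha n}.$$
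For fixed $\alpha$, dominated convergence shows that $\|\psi(A_0)\|_{S/v}\to C_1:=\|A_0^3\|_{S/v}$ as $\tau\to0$. This limit does not depend on $\alpha$. Choose $\alpha$ so small that $\gamma^{2(1-\alpha)}(2C_1)^\alpha<(\gamma')^{2+\alpha}$. Then choose $\tau$ with $\|\psi(A_0)\|_{S/v}\le2C_1$, and take $r=2+\alpha$. ∎

*Proof of Lemma 6.4.* We will take $B=2(T\lambda^T+b)/\epsilon$. Let $\Omega_i$ be the maximum of $\lambda$ and all the $|A_j|$ and $|W_j|$ in block $i$. Then $|Q_i|,|\hat Q_i|\le\Omega_i^T$ and $|\tilde W_i|\le T\Omega_i^T$. Hence
$$\frac{|\tilde W_i|+b}B\le\frac\epsilon2\Big(\frac{\Omega_i}\lambda\Big)^T,\qquad 1+\xi_i\le\frac{6\Omega_i^T}\epsilon.$$

*Large gains and noises.* Let $\psi(x)=1$ for $|x|\le\lambda$, and $\psi(x)=6|x|^T/\epsilon$ otherwise. By (16), the independence of the noises and dominated convergence, we can fix $\lambda$ so that
$$\Big\|\prod_{j=kT}^{nT-1}\psi(A_j)\psi(W_j)\Big\|_{4q}\le1.1^{\,n-k}. \tag{21}$$
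Next choose $\kappa>0$ so that $|Q_i-\hat Q_i|\le\epsilon/4$ whenever $\Omega_i=\lambda$ and $|A_j-\hat A_j|\le2\kappa$ throughout the block. In that case $\xi_i\le1$.

Call block $i$ *bad* if $\Omega_i=\lambda$ but $|A_j-\hat A_j|>2\kappa$ for some $j$ in it. With $D_1=6\lambda^T/\epsilon$, we have in all cases
$$1+\xi_i\le2\,D_1^{\mathbf 1\{i\text{ is bad}\}}\prod_{j=iT}^{iT+T-1}\psi(A_j)\psi(W_j). \tag{22}$$

*Causes of a bad block.* For parameters $L$, $a\ge\lambda/\kappa$, $\lambda'$ and $a'$, consider three events.

- $E_i^1$: the time $iT$ is informed, and some $j$ in block $i$ has $|X_j|\ge a$ and $|A_j+W_j/X_j-\hat A_j|>\kappa$.
- $E_i^2$: some $j$ in block $i$ has $|A_j|<1/\lambda'$ or $|W_j|>\lambda'$.
- $E_i^3$: $|X_{iT}|<a'$.

Outside $E_i^2$, consecutive states within block $i$ satisfy $|X_{j+1}|\ge|X_j|/\lambda'-\lambda'$. Given $a$ and $\lambda'$, we can therefore choose $a'$ so that, outside $E_i^2\cup E_i^3$, all states of block $i$ have magnitude at least $a$.

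Suppose that blocks $i-L,\dots,i$ avoid the second and third events, and that block $i$ avoids the first. Then $iT$ is informed. If also $\Omega_i=\lambda$, then $|A_j-\hat A_j|\le\kappa+\lambda/a\le2\kappa$ throughout block $i$. So block $i$ is not bad.

Let $n_l$ count the indices $k<i<n$ for which $E_i^l$ occurs. We have shown that the number of bad blocks in $[k,n)$ is at most
$$L+1+n_1+(L+1)(n_2+n_3). \tag{23}$$

*Choice of parameters.* We make the remaining choices in order.

1. Since $A_j+W_j/X_j=(X_{j+1}+U_j)/X_j$, we have $E_i^1\in\mathcal F_{(i+1)T}$. This event requires that $iT$ be informed and that $|A_j-\hat A_j|>\kappa/2$ or $|W_j|>a\kappa/2$ for some $j$ in the block. Because $\sigma=0$, we have $\operatorname{Var}(A_l\mid A_j,\ j<0)=0$ for every $l\ge0$. By Proposition 5.2 and Chebyshev's inequality, $\mathbb P(E_i^1\mid\mathcal F_{iT})$ is uniformly as small as we wish when $L$ and $a$ are large. Using (14), fix them so that $\|D_1^{n_1}\|_{4q}\le1.1^{n-k}$.

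2. The variable $D_1^{(L+1)n_2}$ is at most a product of functions of the individual gains and noises. These functions are bounded by $D_1^{L+1}$ and tend to one almost everywhere as $\lambda'\to\infty$. Using (16) as in (21), fix $\lambda'$ so that $\|D_1^{(L+1)n_2}\|_{4q}\le1.1^{n-k}$. This determines $a'$.

3. By (13), $\mathbb P(E_i^3\mid\mathcal F_{iT-1})\le a'/b$ for $i\ge1$ and $b\ge2a'$. Using (14), fix $b$ so that $\|D_1^{(L+1)n_3}\|_{4q}\le1.1^{n-k}$.

The estimates in the first two steps are uniform in $b$ and $B$, so these choices are not circular. Hölder's inequality and (21)–(23) now give
$$\Big\|\prod_{i=k}^{n-1}(1+\xi_i)\Big\|_q\le D_1^{L+1}(2\cdot1.1^4)^{n-k}\le D_1^{L+1}\,3^{n-k}.\qquad∎$$

## 7. Conclusion and Future Work

For stationary Gaussian gains and white Gaussian noise, two parameters govern stabilization. The prediction error decides whether the system can be stabilized at all. The peak of the spectrum decides whether a fixed rate is enough. The two coincide for independent gains, which is why the second obstruction does not appear in [2].

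Several questions remain. For $0<\sigma<1$ we determine $M^*$ only up to a factor depending on $\sigma$. For $\sigma=0$ we leave the case $M=\gamma$ undecided. Lemma 3.1 does not use that the gains are Gaussian, so a finite open-loop growth rate is necessary for other gain processes too. It would be interesting to know for which non-Gaussian stationary gains this is the only additional condition that a fixed rate imposes.

## References

[1] M. Athans, R. Ku and S. Gershwin, "The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Autom. Control*, vol. 22, no. 3, pp. 491–495, 1977.

[2] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Stabilizing a system with an unbounded random gain using only a finite number of bits," arXiv:1805.05535, 2018.

[3] V. Kostina, Y. Peres, M. Z. Rácz and G. Ranade, "Rate-limited control of systems with uncertain gain," *Allerton Conf. on Communication, Control, and Computing*, pp. 1189–1196, 2016.

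[4] N. Martins, M. Dahleh and N. Elia, "Feedback stabilization of uncertain systems in the presence of a direct link," *IEEE Trans. Autom. Control*, vol. 51, no. 3, pp. 438–447, 2006.

[5] K. Okano and H. Ishii, "Minimum data rate for stabilization of linear systems with parametric uncertainties," arXiv:1405.5932, 2014.

[6] G. N. Nair, S. Dey and R. J. Evans, "Infimum data rates for stabilising Markov jump linear systems," *IEEE Conf. on Decision and Control*, 2003.

[7] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 413–436, 2004.

[8] S. Yüksel, "Stochastic stabilization of noisy linear systems with fixed-rate limited feedback," *IEEE Trans. Autom. Control*, vol. 55, no. 12, pp. 2847–2853, 2010.

[9] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686, 2018.

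[10] S. P. Meyn and P. E. Caines, "A new approach to stochastic adaptive control," *IEEE Trans. Autom. Control*, vol. 32, no. 3, pp. 220–226, 1987.

[11] H.-F. Chen, P. R. Kumar and J. H. van Schuppen, "On Kalman filtering for conditionally Gaussian systems with random matrices," *Systems & Control Letters*, vol. 13, pp. 397–404, 1989.

[12] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, pp. 1279–1289, 2000.

[13] P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, pp. 14–20, 1967.

[14] W.-K. Chen, N. Dafnis and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, pp. 643–689, 2015; arXiv:1306.2410.
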